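# Equivalence Theorems for Discrete Approximations of Convex and Indefinite Continuous Time Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which integration rules may be used to discretize continuous time programming problems. The problems have continuous data, bounded variables and strictly feasible convex constraints of Volterra type. The rules have arbitrary distinct nodes and real weights, and convergence refers to optimal values.

A rule converges on all strictly convex linear-quadratic problems if and only if it is consistent, its negative cost weights have vanishing total mass, and its dual rule is consistent in the mean. It then converges for every convex cost. A rule converges on all linear-quadratic problems, definite or not, if and only if it also obeys the product rule of calculus asymptotically. It then converges for every continuous cost.

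The criteria are made explicit for Runge-Kutta rules, for multistep rules with uniform cost weights, and for collocation at nodes where interpolation converges in mean square. Several classical rules of high order give wrong optimal values. For Lipschitz data and a linear integral term, the trapezoidal rule has order one without convexity of the cost, and this order is sharp.

**Key Words.** Continuous time optimization, linear-quadratic problems, discrete approximation, indefinite cost, equivalence theorem

## 1. Introduction

We study discrete approximations of continuous time problems of the form

$$\begin{array}{ll}\text{Minimize} & \displaystyle\int_0^1 f(t,x(t))\,dt\\[2mm] \text{Subject to} & \displaystyle g(t,x(t))\le\int_0^t k(t,s,x(s))\,ds,\qquad x(t)\in X(t),\end{array}\tag{P}$$

where $X(t)$ is a bounded box. Replacing the integrals by weighted sums gives a finite dimensional problem. The question is for which nodes and weights its optimal value tends to that of (P).

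Andreani, Gonçalves and Silva [3] applied the trapezoidal rule to problems with linear constraints and a positive definite quadratic cost, following work on the linear case [7, 21]. They stated that convergence does not depend on the integration rule, and left the order of convergence for later. They also asked whether positive definiteness can be dropped, and whether the method extends to nonlinear convex problems.

We treat these four points for continuous data, bounded variables and strictly feasible convex constraints. Convergence does depend on the rule, and the dependence can be described exactly. Write $A$ for the matrix that replaces $\int_0^t$.

- **Convex costs (Theorem 4.1).** Three conditions are necessary and sufficient: consistency, asymptotic positivity of the cost weights, and consistency in the mean of the rule that appears in the discrete dual.
- **Arbitrary costs (Theorem 5.3).** Exactly one more condition is needed: the identity $(Ax)^2=2A(x\,Ax)$ must hold asymptotically in the mean, uniformly over bounded vectors $x$.

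In both cases linear-quadratic problems with constant matrices suffice as tests. A rule that passes the second test also solves optimal control problems with bounded Lipschitz dynamics and box constraints on the control (Corollary 5.4).

The two criteria differ for familiar rules. A linear multistep rule with uniform cost weights converges for all convex costs exactly when it satisfies Dahlquist's conditions. It converges for all costs exactly when, in addition, its characteristic roots of modulus one form a group and all have growth parameter one (Theorem 7.1). Thus the leapfrog and Milne-Simpson rules are right for every convex cost and wrong for some indefinite quadratic ones.

For polynomial collocation with mean square convergent interpolation, the two criteria coincide. Besides positivity, they require that the normalized node polynomial tend weakly to zero (Theorem 7.2). This holds for Gauss and Chebyshev points, and fails for a small perturbation of the Chebyshev points.

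The models for these results are the theorems of Pólya [20] on quadrature and of Dahlquist [8] on multistep methods. In optimal control, convergence has been studied for particular families of schemes:

- Euler's method [10, 17];
- Runge-Kutta methods [14, 25];
- multistep methods [1, 13];
- collocation [11, 15];
- penalty transcriptions [19].

Mordukhovich [17] characterized the *problems* for which perturbed Euler approximations converge in value. We know of no earlier characterization of the *rules*.

Several ideas below come from elsewhere. The role of the adjoint scheme and of positive weights is emphasized in [13, 14, 25], and the sufficiency part of Theorem 4.1 is an argument of Mosco type [18]. The identity in the second criterion is the Rota-Baxter identity of weight zero (see [6]). It is related to the conservation of quadratic invariants by symplectic schemes [24]. Its sufficiency is proved with occupation measures, as in [27], and the superposition principle [2].

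For nonconvex differential inclusions, Euler's method is known to have order $1/2$ [12]. Order one is known under structural assumptions, such as finitely many smooth modes [22, 23, 26]. Our first order estimate (Theorem 6.1) rests on a lemma of Bárány and Grinberg [5].

Throughout, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. A prime on a vector denotes transposition, and $b^\pm=\max(\pm b,0)$. Products of vectors indexed by the nodes are taken entry by entry. A scalar added to a vector is added to each entry.

Section 2 introduces the problems and their discretization, and Section 3 the conditions on the rule. The two equivalence theorems are proved in Sections 4 and 5. Section 6 concerns the order of convergence. Classical rules are treated in Section 7 and examples in Section 8. Section 9 contains final comments.

## 2. The Problem and its Discretization

For $\delta\in\mathbb R$, call a measurable function $x$ *$\delta$-feasible* if, almost everywhere,

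$$x(t)\in X(t)\quad\text{and}\quad g(t,x(t))\le\int_0^tk(t,s,x(s))\,ds+\delta .$$

Let $V(\delta)$ be the infimum of the cost over these functions, and put $V=V(0)$. A problem is *admissible* if the following hold.

**(H1)** $X(t)=\{x\in\mathbb R^N:\underline x(t)\le x\le\overline x(t)\}$, where $\underline x\le\overline x$ are continuous. The functions $f$, $g$, $k$ are continuous, and $k$ is defined for all $(t,s)\in[0,1]^2$.

**(H2)** The components of $g$ are convex in $x$ and those of $k$ are concave in $x$. There is a $(-\delta_0)$-feasible function for some $\delta_0>0$.

No convexity is required of $f$. An admissible problem is *linear-quadratic* if $\underline x\ge0$ and

$$f=\tfrac12x'Qx+a(t)'x,\qquad g=Bx-c(t),\qquad k=Kx,$$

with constant matrices $Q=Q'$, $B$ and $K$.

A *rule* assigns to each $n$:

- nodes $0\le t_1\le\dots\le t_{l_n}\le1$;
- real cost weights $b_i$;
- a real $l_n\times l_n$ matrix $A=(a_{ij})$, which need not be triangular.

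We usually omit the index $n$. Put

$$M=\sup_n\max\Big\{1,\ \sum_j|b_j|,\ \max_i\sum_j|a_{ij}|\Big\}.$$

Our only standing assumption on the rule is

**(H3)** Either the nodes are distinct for each $n$, or $M<\infty$.

The second alternative allows Runge-Kutta stages with equal abscissae. The discrete problem is

$$\begin{array}{ll}\text{Minimize} & \displaystyle\sum_ib_if(t_i,x_i)\\[2mm] \text{Subject to} & \displaystyle g(t_i,x_i)\le\sum_ja_{ij}k(t_i,t_j,x_j),\qquad x_i\in X(t_i),\qquad 1\le i\le l_n.\end{array}\tag{$\mathrm P_n$}$$

Its value is $V_n$, with $V_n=+\infty$ if it is infeasible. The rule *converges* on a class of problems if $V_n\to V$ for each problem of the class.

**Lemma 2.1.** *Let (P) be admissible.*

*a) $V(-\delta)-V(\delta)\to0$ as $\delta\downarrow0$. The difference is $O(\delta)$ if $f$ is locally Lipschitz.*

*b) For each $\varepsilon>0$ there is a continuous $x$, with $x(t)\in X(t)$ and cost at most $V+\varepsilon$, which satisfies the integral constraints strictly at every $t$.*

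**Proof.** a) Let $x$ be $\delta$-feasible and $\bar x$ be $(-\delta_0)$-feasible, with $0<\delta\le\delta_0$. For $\theta=2\delta/(\delta+\delta_0)$, the function $(1-\theta)x+\theta\bar x$ is $(-\delta)$-feasible. It is uniformly within $O(\delta)$ of $x$, and both assertions follow.

b) By a), there are $\delta>0$ and a $(-\delta)$-feasible $x$ of cost less than $V+\varepsilon$. The function $y(t)=\int_0^tk(t,s,x(s))\,ds$ is continuous. Let $x^\eta(t)$ be the projection onto $X(t)$ of the mean of $x$ over $[t-\eta,t+\eta]\cap[0,1]$. Then $x^\eta$ is continuous, and the projection moves the mean by $o(1)$, uniformly as $\eta\to0$.

Jensen's inequality and uniform continuity give $g(t,x^\eta(t))\le y(t)-\delta+o(1)$ uniformly in $t$. Also $x^\eta\to x$ boundedly and almost everywhere. Hence the costs converge, and $\int_0^tk(t,s,x^\eta(s))\,ds\to y(t)$ uniformly. $\square$

## 3. Conditions on the Rule and Basic Results

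For $\varphi\in C[0,1]$ write $\Phi(t)=\int_t^1\varphi$. We consider four conditions, with all limits taken as $n\to\infty$.

**(R1) Consistency.** For every $\varphi\in C[0,1]$,
$$\sum_jb_j\varphi(t_j)\to\int_0^1\varphi\qquad\text{and}\qquad\max_i\Big|\sum_ja_{ij}\varphi(t_j)-\int_0^{t_i}\varphi\Big|\to0 .$$

**(R2) Positivity.** $\sum_jb_j^-\to0$.

**(R3) Dual consistency.** For every $\varphi\in C[0,1]$,
$$D_n(\varphi):=\sum_j\Big|\sum_ib_i\varphi(t_i)a_{ij}-b_j\Phi(t_j)\Big|\to0 .$$

**(R4) Product rule.**
$$\max_{|x|\le1}\ \sum_i|b_i|\,\Big|(Ax)_i^2-2\big(A(x\,Ax)\big)_i\Big|\to0 .$$

When the $b_j$ are positive, the numbers $b_ia_{ij}/b_j$ are the weights that replace $\int_{t_j}^1$ in the dual of $(\mathrm P_n)$. Condition (R3) says that this dual rule is consistent in the mean. In all cases

$$D_n(\varphi)=\max_{|x|\le1}\Big|\sum_ib_i\big[\varphi(t_i)(Ax)_i-\Phi(t_i)x_i\big]\Big| .\tag{1}$$

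Two observations will be used repeatedly. First, under (R2) we may replace $b_i$ by $b_i^+$ or $|b_i|$ in any weighted sum of uniformly bounded terms, with error $o(1)$. Second, if $M<\infty$, the four conditions are unaffected by changes of $b$ and of the rows of $A$ that tend to zero uniformly in the $\ell^1$ norm.

**Lemma 3.1.** *Suppose (R1) holds. Then $M<\infty$, the limits in (R1) are uniform on compact subsets of $C[0,1]$, and $\limsup V_n\le V$ for every admissible problem.*

**Proof.** If the nodes are distinct, $\sum_j|b_j|$ and $\sum_j|a_{ij}|$ are the norms of the functionals in (R1). The uniform boundedness principle then gives $M<\infty$. Otherwise this bound is (H3). Uniformity on compact sets follows.

Take $x$ from Lemma 2.1 b). The functions $k(t,\cdot,x(\cdot))$, $t\in[0,1]$, form a compact set. So the points $x_i=x(t_i)$ are feasible for large $n$, and their cost tends to that of $x$. $\square$

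The next lemma covers most rules in common use. Let $S$ be the matrix with entries $b_j$ for $j\le i$ and $0$ for $j>i$, and put

$$r_n=\max_i\sum_j|a_{ij}-S_{ij}| .\tag{2}$$

**Lemma 3.2.** *If the first limit in (R1) holds, (R2) holds and $r_n\to0$, then (R1)-(R4) hold.*

**Proof.** We have $\sum_j|b_j|\to1$, so we may assume $A=S$. For continuous $\varphi\ge0$, the monotone functions $t\mapsto\sum_{t_j\le t}b_j^+\varphi(t_j)$ converge pointwise to $\int_0^t\varphi$. The limit is continuous, so the convergence is uniform and the jumps tend to zero. This gives (R1) and $\max_j|b_j|\to0$.

Condition (R3) follows from $\sum_ib_i\varphi(t_i)S_{ij}=b_j\sum_{i\ge j}b_i\varphi(t_i)$. Condition (R4) follows from

$$(Sx)_i^2-2\big(S(x\,Sx)\big)_i=-\sum_{j\le i}b_j^2x_j^2 .\tag{3}$$

$\square$

Finally, we will need to separate the variable $t$ in the kernel. Let $Z$ be a compact box containing every $X(t)$. By the Stone-Weierstrass theorem, for each $\varepsilon>0$ there are an integer $d$, a continuous matrix function $\alpha$ and a continuous $\beta:[0,1]\times Z\to\mathbb R^d$ with

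$$|k(t,s,x)-\alpha(t)\beta(s,x)|\le\varepsilon\quad\text{on }[0,1]^2\times Z .\tag{4}$$

Every feasible point of $(\mathrm P_n)$ then satisfies

$$g(t_i,x_i)\le\alpha(t_i)y_i+M\varepsilon,\qquad\text{where }y_i=\sum_ja_{ij}\beta(t_j,x_j).\tag{5}$$

## 4. Convergence for Convex Costs

**Theorem 4.1.** *For a rule satisfying (H3), the following are equivalent.*

*a) It converges on the linear-quadratic problems with $Q=I$.*

*b) It converges on the admissible problems with $f$ convex in $x$.*

*c) It satisfies (R1), (R2) and (R3).*

*If these hold and $f$ is strictly convex in $x$, then an admissible problem has a unique solution $x^*$, and the solutions of $(\mathrm P_n)$ satisfy*
$$\sum_ib_i\psi(t_i,x_i)\to\int_0^1\psi(t,x^*(t))\,dt\quad\text{for every continuous }\psi .$$

**Proof.** Clearly b) implies a).

*a) implies c).* Take $N=1$, $X(t)=\{1\}$ and a vacuous integral constraint. Since $a(\cdot)$ is arbitrary, we get the first limit in (R1).

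Next let $\varphi\ge0$ be continuous. Take $X(t)=\{\varphi(t)\}$ and the constraints $|\int_0^tx-\int_0^t\varphi|\le\varepsilon$. The discrete problems must be feasible for large $n$. This gives the second limit in (R1) for $\varphi\ge0$, and hence for all $\varphi$. By Lemma 3.1, $M<\infty$.

For $f=x^2/2-x$ and $X(t)=[0,1]$ we have $V=-\frac12$ and $V_n=-\frac12\sum b_i^+$. Since $\sum b_i\to1$, (R2) follows.

We may now drop the restriction $\underline x\ge0$. Indeed, a constant translation of $x$ restores it. By (R1), translation and discretization commute up to uniformly vanishing errors in $c(t_i)$ and in the cost. For small $\delta>0$ the discrete value is therefore eventually enclosed, up to $o(1)$, by the discrete values of the translated problems with right sides $c\pm\delta$. Lemma 2.1 a) then gives $V_n\to V$.

Let $\varphi\ge0$ be continuous and consider

$$\text{Minimize }\int_0^1\big[\tfrac12(x^2+z^2)+\varphi z-\Phi x\big]dt\quad\text{subject to}\quad\int_0^tx\le z(t),\ \ |x|\le1,\ \ |z|\le M .$$

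The pair $x=0$, $z=1$ is strictly feasible. Feasible pairs satisfy $\int\varphi z\ge\int\Phi x$, so $V=0$.

Choose a vector $u$ with $|u|\le1$ for which the sum in (1) equals $-D_n(\varphi)$. For $0<\theta\le1$, the point $x=\theta u$, $z=\theta Au$ is feasible for $(\mathrm P_n)$. Hence
$$V_n\le M^3\theta^2-\theta D_n(\varphi).$$
Since $V_n\to0$, we get $\limsup D_n(\varphi)\le M^3\theta$. Letting $\theta\to0$ and writing a general $\varphi$ as $\varphi^+-\varphi^-$ proves (R3).

*c) implies b).* By Lemma 3.1 it suffices to show $\liminf V_n\ge V$. Take solutions of $(\mathrm P_n)$ along a subsequence realizing the lower limit. After a further extraction, the measures $\sum_ib_i^+\delta_{(t_i,x_i)}$ converge weakly. By (R1) and (R2), the limit has the form $dt\,\pi_t(dx)$, where $\pi_t$ is a probability measure on $X(t)$.

Multiply (5) by $b_i^+\varphi(t_i)$, with $\varphi\ge0$ continuous, and sum over $i$. Apply (R3), in the form (1), to the entries of $\varphi\alpha$. In the limit,

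$$\int_0^1\!\varphi(t)\!\int\! g\,d\pi_t\,dt\le\int_0^1\!\Big(\int_s^1\varphi\alpha\Big)\!\int\!\beta(s,x)\,\pi_s(dx)\,ds+M\varepsilon\int_0^1\!\varphi .$$

Use Fubini's theorem and (4), and let $\varepsilon\to0$. Since $\varphi$ is arbitrary,

$$\int g(t,x)\,\pi_t(dx)\le\int_0^t\!\int k(t,s,x)\,\pi_s(dx)\,ds\quad\text{a.e.}$$

By Jensen's inequality, $x^*(t)=\int x\,\pi_t(dx)$ is feasible for (P), and

$$V\le\int_0^1f(t,x^*(t))\,dt\le\int_0^1\!\int f\,d\pi_t\,dt=\liminf V_n\le V .$$

This proves b), and shows that $x^*$ is optimal. If $f$ is strictly convex, the optimum is unique, and equality in Jensen's inequality forces $\pi_t=\delta_{x^*(t)}$ a.e. The same argument applies to every subsequence, so the whole sequence of measures converges to this limit. $\square$

## 5. Convergence for Indefinite Costs

The preceding proof gives the constraints only on average with respect to $\pi_t$. This is not enough when $f$ is not convex. Nor can we hope to prove that the discrete integrals $y_i$ stop oscillating. A rule that applies the rectangle formula separately to the even and to the odd nodes converges on all admissible problems, although its two halves may follow different trajectories.

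We show instead that, under (R4), every limit of discrete trajectories is a mixture of relaxed trajectories.

For sequences of vectors $u,v\in\mathbb R^{l_n}$ that are bounded in the maximum norm, write $u\approx v$ if $\sum_i|b_i||u_i-v_i|\to0$.

**Lemma 5.1.** *Suppose (R1)-(R4) hold. Let $v=(v^1,\dots,v^d)$ consist of $d$ bounded sequences of vectors, and put $y^r=Av^r$. For every polynomial $P$ on $\mathbb R^d$ with $P(0)=0$,*
$$P(y)\approx A\big(\nabla P(y)'v\big).$$

**Proof.** By homogeneity and polarization, (R4) gives, for bounded sequences $u$ and $w$,

$$(Au)(Aw)\approx A(u\,Aw+w\,Au).\tag{6}$$

Combining (R4) with (1) for $\varphi=1$, we obtain
$$\sum_ib_i(Au)_i^2=2\sum_ib_i(1-t_i)u_i(Au)_i+o(1).$$
Therefore

$$u\approx0\quad\text{implies}\quad Au\approx0 .\tag{7}$$

It suffices to treat monomials, and the case of degree one is trivial. Suppose that $P(y)\approx Ap$, where $p=\nabla P(y)'v$. By (6) and (7),

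$$y^rP(y)\approx(Av^r)(Ap)\approx A(v^rAp+p\,y^r)\approx A\big(v^rP(y)+p\,y^r\big).$$

This is the assertion for the monomial $y^rP(y)$. $\square$

We use the superposition principle in the following form ([2], Lemma 8.1.2 and Theorem 8.2.1). Let $(\mu_t)$ be a Borel family of probability measures on $\mathbb R^d$, and let $w(t,y)$ be a bounded Borel vector field. Suppose that

$$\int_0^1\!\!\int\big(\partial_t\psi+\nabla_y\psi'w\big)\,d\mu_t\,dt=-\psi(0,0)\quad\text{for all }\psi\in C_c^1([0,1)\times\mathbb R^d).\tag{8}$$

Then there is a probability measure $\eta$, concentrated on the absolutely continuous solutions of $\dot\gamma=w(t,\gamma)$, $\gamma(0)=0$, under which $\gamma(t)$ has law $\mu_t$ for almost every $t$.

**Lemma 5.2.** *Suppose (R1)-(R4) hold. Let $Z$ be a compact box and $\beta:[0,1]\times Z\to\mathbb R^d$ be continuous. For each $n$ take points $\xi_i\in Z$ and put $y_i=\sum_ja_{ij}\beta(t_j,\xi_j)$. Let $\mu$ be a weak limit point of $\sum_ib_i^+\delta_{(t_i,y_i,\xi_i)}$.*

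*Then there are a Borel family $\pi_{t,y}$ of probability measures on $Z$ and a probability measure $\eta$ on curves such that, for every bounded Borel function $\psi$,*

$$\int\psi\,d\mu=\int\!\!\int_0^1\!\!\int\psi(t,\gamma(t),\xi)\,\pi_{t,\gamma(t)}(d\xi)\,dt\,\eta(d\gamma),\tag{9}$$

*and $\eta$-almost every curve satisfies*

$$\gamma(t)=\int_0^t\!\int\beta(s,\xi)\,\pi_{s,\gamma(s)}(d\xi)\,ds,\qquad0\le t\le1 .\tag{10}$$

**Proof.** The measure $\mu$ has compact support, and its first marginal is Lebesgue measure. Disintegrate it as $dt\,\mu_t(dy)\,\pi_{t,y}(d\xi)$ and put $w(t,y)=\int\beta(t,\xi)\,\pi_{t,y}(d\xi)$.

Let $P$ be a polynomial with $P(0)=0$. Lemma 5.1 and (1) give

$$\sum_ib_i\big[\varphi(t_i)P(y_i)-\Phi(t_i)\nabla P(y_i)'\beta(t_i,\xi_i)\big]\to0 .$$

In the limit this is the identity in (8) for $\psi=\Phi(t)P(y)$. The identity is evident for $\psi=\Phi(t)$. Hence it holds for every polynomial in $(t,y)$ that vanishes at $t=1$.

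Any $\psi$ in (8) is a $C^1$ limit of polynomials $\psi_m$ on a compact box containing the origin and the support of $\mu$. It is then also the limit of $\psi_m(t,y)-\psi_m(1,y)$. Thus (8) holds, and the superposition principle gives (9) and (10). $\square$

We can now prove the main result.

**Theorem 5.3.** *For a rule satisfying (H3), the following are equivalent.*

*a) It converges on all linear-quadratic problems, with arbitrary symmetric $Q$.*

*b) It converges on all admissible problems.*

*c) It satisfies (R1), (R2), (R3) and (R4).*

**Proof.** Clearly b) implies a).

*a) implies c).* Theorem 4.1 gives (R1)-(R3). As in its proof, the restriction $\underline x\ge0$ may be dropped.

We first show that the rule converges when the constraints are those of a linear-quadratic problem and $f$ is any continuous function. Let $Z$ be a compact box containing every $X(t)$. Given $\varepsilon>0$, choose $\Lambda$ so that $|f(t,x)-f(t,p)|\le\varepsilon/2+\Lambda|x-p|_2^2$ for all $t$ and all $x,p\in Z$. If $p_1,\dots,p_m$ is a sufficiently fine net in $Z$, then

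$$f_\varepsilon(t,x)=\min_r\big[f(t,p_r)+\Lambda|x-p_r|_2^2\big]$$

is within $\varepsilon$ of $f$. Write $f_\varepsilon=C+\Lambda|x|_2^2+\min_rq_r$, where

$$q_r(t,x)=f(t,p_r)+\Lambda|p_r|_2^2-2\Lambda p_r'x-C$$

and $C$ is so large that every $q_r\le0$ on $[0,1]\times Z$. Then

$$\min_rq_r=\min\Big\{\sum_rw_rq_r:\ w\in[0,1]^m,\ \sum_rw_r\le1\Big\}.$$

The cost $\Lambda|x|_2^2+\sum_rw_rq_r$ defines a strictly feasible problem in $(x,w)$, with linear constraints and a quadratic cost with constant matrix. Its value is the value for $f_\varepsilon$ minus $C$. By (R1) and (R2), the same is true of its discrete value up to $o(1)$. So the rule converges for $f_\varepsilon$. The discrete values for $f$ and $f_\varepsilon$ differ by at most $M\varepsilon$, so it also converges for $f$.

Now take four variables $x^1,x^2,z^1,z^2$, each bounded by $2M^2$ in absolute value, with the constraints $|z^r(t)-\int_0^tx^r|\le\varepsilon$ for $r=1,2$. Put

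$$e=(z^1)^2-z^2,\qquad f=-e\cdot e+2(1-t)\,e\,(2z^1x^1-x^2).$$

If $z^r=\int_0^tx^r$ exactly, then $f$ is the derivative of $(1-t)\,e\cdot e$, and its integral is zero. Hence $V\ge-C\varepsilon$, with $C$ depending only on $M$.

For any vector $u$ with $|u|\le1$, the point

$$x^1=u,\qquad z^1=Au,\qquad x^2=2u\,Au,\qquad z^2=2A(u\,Au)$$

is feasible for $(\mathrm P_n)$. Its cost is $-\sum_ib_i|e_i|^2$, where $e=(Au)^2-2A(u\,Au)$. Therefore
$$\limsup_n\ \max_{|u|\le1}\sum_ib_i|e_i|^2\le C\varepsilon .$$
As $\varepsilon$ is arbitrary, (R2) and the Cauchy-Schwarz inequality give (R4).

*c) implies b).* By Lemma 3.1 we need only show $\liminf V_n\ge V$. Fix $\varepsilon>0$ and take $\alpha,\beta$ as in (4). Apply Lemma 5.2 to solutions $\xi_i=x_i$ of $(\mathrm P_n)$, along a subsequence realizing the lower limit. Then $\int f\,d\mu=\liminf V_n$.

By (5), $\mu$ is carried by the closed set where $x\in X(t)$ and $g(t,x)\le\alpha(t)y+M\varepsilon$. So, by (9), for $\eta$-almost every $\gamma$ and almost every $t$, the measure $\pi_{t,\gamma(t)}$ is carried by

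$$\Gamma(t)=\{x\in X(t):g(t,x)\le\alpha(t)\gamma(t)+M\varepsilon\}.$$

Fix such a curve, satisfying (10), and divide $[0,1]$ into short intervals. We use Aumann's convexity theorem [4]: the integral of a bounded measurable multifunction with compact values in a Euclidean space equals the integral of its convex hull. Together with measurable selection, it gives a measurable $x(t)\in\Gamma(t)$ such that, on each interval $J$ of the partition,

$$\int_J(\beta,f)(t,x(t))\,dt=\int_J\!\int(\beta,f)(t,\xi)\,\pi_{t,\gamma(t)}(d\xi)\,dt .$$

If the intervals are short enough, (10) shows that $\alpha(t)\int_0^t\beta(s,x(s))\,ds$ is within $\varepsilon$ of $\alpha(t)\gamma(t)$ for all $t$. By (4), $x$ is $(M+2)\varepsilon$-feasible. Consequently

$$\int_0^1\!\int f(t,\xi)\,\pi_{t,\gamma(t)}(d\xi)\,dt\ge V\big((M+2)\varepsilon\big).$$

Integrating with respect to $\eta$ gives $\liminf V_n\ge V((M+2)\varepsilon)$. Let $\varepsilon\to0$ and use Lemma 2.1 a). $\square$

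The same conditions suffice for nonlinear state equations.

**Corollary 5.4.** *Let $X$ be as in (H1), let $f(t,y,x)$ be continuous, and let $F(t,y,x)$ be continuous, bounded and Lipschitz in $y$. Put*

$$W=\inf\Big\{\int_0^1f(t,y,x)\,dt:\ \dot y=F(t,y,x),\ y(0)=0,\ x(t)\in X(t)\Big\},$$
$$W_n=\min\Big\{\sum_ib_if(t_i,y_i,x_i):\ y_i=\sum_ja_{ij}F(t_j,y_j,x_j),\ x_i\in X(t_i)\Big\}.$$

*If the equivalent conditions of Theorem 5.3 hold, then $W_n\to W$.*

**Proof.** We have $|y_i|\le M\sup|F|$, so Lemma 5.2 applies with $\xi_i=(y_i,x_i)$ and $\beta=F$. The measure $\mu$ is carried by the set where the first component of $\xi$ equals $y$. Thus the curves in (10) are relaxed trajectories. By the relaxation theorem [28] each has cost at least $W$, so $\liminf W_n\ge W$.

Conversely, take a continuous control with $x(t)\in X(t)$ and put $x_i=x(t_i)$. Brouwer's theorem gives a solution $(y_i)$ of the discrete state equation. Every limit measure $\mu$ is carried by $\{x=x(t)\}$. Hence the curves in (10) all equal the unique solution of the state equation, and the discrete costs tend to the cost of $x$. Continuous controls are dense in $L^1$ among all controls, so $\limsup W_n\le W$. $\square$

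## 6. Order of Convergence

With an indefinite cost, (P) may have no solution, and minimizing sequences may oscillate faster than any given mesh. An error estimate cannot then rely on regularity. We use instead the following result.

*Lemma of Bárány and Grinberg* [5]. If $C_1,C_2,\dots$ are subsets of the unit ball of a $d$-dimensional normed space, with $0\in\operatorname{conv}C_j$ for all $j$, then there are $c_j\in C_j$ such that $\|c_1+\dots+c_i\|\le2d$ for every $i$.

Suppose the $b_j$ are positive with sum one. Let $J_1,\dots,J_{l_n}$ be consecutive intervals of lengths $b_j$ covering $[0,1]$. With $r_n$ as in (2), put

$$e_n=r_n+\max_j\sup_{t\in J_j}|t-t_j| .$$

For the trapezoidal rule with step $h$, including the version in [3], we have $e_n\le h$.

**Theorem 6.1.** *Let (P) be admissible, with $k(t,s,x)=K(t,s)x$ and with $f,g,K,\underline x,\overline x$ locally Lipschitz. There are $C,e_0>0$, depending only on the problem, such that*
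$$|V_n-V|\le Ce_n$$
*whenever the cost weights are positive with sum one and $e_n\le e_0$.*

**Proof.** Below, $C$ denotes constants that depend only on the problem. Note that $b_j\le2e_n$. For points $x_j\in Z$, let $\hat x$ be the step function equal to $x_j$ on $J_j$. Replacing $A$ by $S$ and using the Lipschitz continuity of $K$, we get

$$\Big|\sum_ja_{ij}K(t_i,t_j)x_j-\int_0^tK(t,s)\hat x(s)\,ds\Big|\le Ce_n\qquad(t\in J_i).\tag{11}$$

If $(x_j)$ is feasible for $(\mathrm P_n)$, the projection of $\hat x(t)$ onto $X(t)$ is therefore $Ce_n$-feasible. Its cost is within $Ce_n$ of the discrete cost. By Lemma 2.1 a), $V_n\ge V-Ce_n$.

For the other inequality, let $x$ be $(-\delta)$-feasible, and let $G$ be the set of full measure on which it satisfies its constraints. Put $v(t)=(x(t),f(t,x(t)))$. The mean $\bar v_j$ of $v$ over $J_j$ lies in the convex hull of $v(J_j\cap G)$. The lemma of Bárány and Grinberg, applied to the sets $b_j(v(J_j\cap G)-\bar v_j)$, gives times $s_j\in J_j\cap G$ with

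$$\Big|\sum_{j\le i}b_j\big(v(s_j)-\bar v_j\big)\Big|\le Ce_n\quad\text{for all }i.\tag{12}$$

Let $x_j$ be the projection of $x(s_j)$ onto $X(t_j)$, so that $|x_j-x(s_j)|\le Ce_n$. By (12), the discrete cost is within $Ce_n$ of the cost of $x$, and $|\int_0^t(\hat x-x)|\le Ce_n$ for all $t$. Integration by parts gives
$$\Big|\int_0^tK(t,s)(\hat x-x)(s)\,ds\Big|\le Ce_n .$$
Now (11) at $t=s_i$ and the constraint for $x$ at $s_i$ yield

$$g(t_i,x_i)\le\sum_ja_{ij}K(t_i,t_j)x_j-\delta+C_1e_n ,$$

with $C_1$ independent of $x$ and $\delta$. Taking $\delta=C_1e_n$ gives $V_n\le V(-C_1e_n)+Ce_n$. Lemma 2.1 a) completes the proof. $\square$

Example 8.4 shows that order one is sharp for the trapezoidal rule.

**Remark 6.2.** The same lemma proves the estimate conjectured in [26], for a bounded Lipschitz multifunction $F$ on $\mathbb R^d$ with nonempty compact values. Namely, on $[0,1]$ every Euler curve of $\dot y\in\operatorname{conv}F(y)$ is within $O(h)$ of an Euler curve of $\dot y\in F(y)$.

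Indeed, let $y_{j+1}=y_j+hv_j$ with $v_j\in\operatorname{conv}F(y_j)$. Choose $c_j\in F(y_j)$ so that the partial sums of $c_j-v_j$ are bounded independently of $h$. Let $z_0=y_0$ and $z_{j+1}=z_j+h\tilde c_j$, where $\tilde c_j$ is a point of $F(z_j)$ nearest to $c_j$. Then $|z_i-y_i|\le Ch+Ch\sum_{j<i}|z_j-y_j|$, and Gronwall's inequality applies.

## 7. Classical Rules

Consider first a fixed Runge-Kutta method with abscissae in $[0,1]$, step $h=1/n$ and one variable per stage. Here $M<\infty$ and $r_n=O(h)$. By Lemma 3.2 and the two equivalence theorems, it converges on either class exactly when its weights are nonnegative and have sum one.

Next let $(\rho,\sigma)$ be a linear multistep method, where $\rho$ and $\sigma$ are coprime real polynomials with $\deg\sigma\le\deg\rho$. Define $\omega_r$ by
$$\sum_{r\ge0}\omega_rz^r=\sigma(1/z)/\rho(1/z).$$
The associated rule, with uniform cost weights, is

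$$h=1/n,\qquad t_i=ih,\qquad b_i=h\quad(0\le i\le n),\qquad a_{ij}=h\,\omega_{i-j}\quad(j\le i),$$

with $a_{ij}=0$ for $j>i$. End corrections of size $O(h)$ in boundedly many entries of $b$ and of each row do not affect what follows.

Let $U$ be the set of roots of $\rho$ of modulus one. The *root condition* requires these roots to be simple and the others to have modulus less than one. The *growth parameter* of $\zeta\in U$ is then

$$\lambda(\zeta)=\frac{\sigma(\zeta)}{\zeta\,\frac{d\rho}{d\zeta}(\zeta)}\ne0 .$$

We put $\lambda=0$ on the rest of the unit circle. Classical consistency means $\lambda(1)=1$.

**Theorem 7.1.** *a) The multistep rule converges on the admissible problems with convex cost if and only if the root condition holds and $\lambda(1)=1$.*

*b) It converges on all admissible problems if and only if the root condition holds, $U$ is the group of $m$-th roots of unity for some $m\ge1$, and $\lambda=1$ on $U$.*

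**Proof.** a) If the rule converges, then $M<\infty$, so $\sum_{r\le n}|\omega_r|\le M(n+1)$ for all $n$. Hence $|\sum\omega_rz^r|\le M/(1-|z|)$ for $|z|<1$. This excludes poles inside the disc and multiple poles on its boundary, which is the root condition.

Under the root condition, partial fractions give

$$\omega_r=\sum_{\zeta\in U}\lambda(\zeta)\zeta^r+O(\theta^r)\quad\text{for some }\theta<1 .\tag{13}$$

Summation by parts shows that, for $|\xi|=1$ and smooth $\varphi$,

$$\sum_ja_{ij}\,\xi^j\varphi(t_j)=\lambda(\xi)\,\xi^i\int_0^{t_i}\varphi+o(1)\quad\text{uniformly in }i.\tag{14}$$

Since the $\omega_r$ are bounded, (14) extends to continuous $\varphi$. In the same way, $h\sum_{i\ge j}\omega_{i-j}\varphi(t_i)=\lambda(1)\Phi(t_j)+o(1)$ uniformly in $j$. Thus (R1) holds exactly when $\lambda(1)=1$, and (R3) then holds as well. Apply Theorem 4.1.

b) By a), we may assume the root condition and $\lambda(1)=1$. Suppose (R4) holds. Then so does (6), which extends to complex vectors by bilinearity. Take $u_j=\xi^j$ and $w_j=\zeta^j$, with $\xi,\zeta\in U$. By (14), the two sides of (6) are, up to $o(1)$,

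$$\lambda(\xi)\lambda(\zeta)(\xi\zeta)^it_i^2\qquad\text{and}\qquad\tfrac12\big(\lambda(\xi)+\lambda(\zeta)\big)\lambda(\xi\zeta)(\xi\zeta)^it_i^2 .$$

Therefore
$$2\lambda(\xi)\lambda(\zeta)=\big(\lambda(\xi)+\lambda(\zeta)\big)\lambda(\xi\zeta).$$
Taking $\zeta=1$ gives $\lambda(\xi)=1$ on $U$. The identity then gives $\lambda(\xi\zeta)=1$, so the finite set $U$ is closed under multiplication. It is thus the group of $m$-th roots of unity for some $m$.

Conversely, in that case the sum in (13) equals $m$ when $m$ divides $r$, and $0$ otherwise. Up to $O(h)$ in the $\ell^1$ norm of each row, $A$ consists of $m$ separate rectangle rules of step $mh$. Identity (3), applied to each of them, gives (R4). Apply Theorem 5.3. $\square$

In particular, the Adams rules and the zero-stable backward differentiation rules converge on all admissible problems. The leapfrog rule has $\lambda(-1)=-1$ and the Milne-Simpson rule has $\lambda(-1)=-1/3$. Both converge for every convex cost and fail on some linear-quadratic problem.

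Finally, consider collocation at distinct nodes, with $l_n\to\infty$. Let $L_j$ be the Lagrange polynomials, and put

$$Lx=\sum_jx_jL_j,\qquad b_j=\int_0^1L_j,\qquad a_{ij}=\int_0^{t_i}L_j .$$

We assume that interpolation converges in mean square for every continuous function. Equivalently,

$$\sup_n\max_{|x|\le1}\|Lx\|_{L^2}<\infty .\tag{15}$$

With $q_n(t)=\prod_j(t-t_j)$, define the normalized node polynomial

$$\Omega_n(t)=q_n(t)\sum_j\frac1{|\dot q_n(t_j)|} .$$

**Theorem 7.2.** *Under (15), the following are equivalent for the collocation rule.*

*a) It converges on the linear-quadratic problems with $Q=I$.*

*b) It converges on all admissible problems.*

*c) (R2) holds, and $\int_0^1t^r\Omega_n(t)\,dt\to0$ for every integer $r\ge0$.*

**Proof.** Condition (R1) follows from mean square convergence. For a bounded measurable function $\Psi$, put

$$E_n(\Psi)=\sum_j\Big|\int_0^1\Psi L_j-b_j\Psi(t_j)\Big|=\max_{|x|\le1}\Big|\int_0^1\Psi\,Lx-\sum_jb_j\Psi(t_j)x_j\Big| .$$

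This seminorm vanishes on constants and is at most $C\sup|\Psi|$.

We have $(t-t_j)L_j(t)=w_j\Omega_n(t)$, where $\sum_j|w_j|=1$. Writing $m_r=\int_0^1t^r\Omega_n$, we obtain

$$E_n(t^{r+1})=\sum_j|w_j|\,\big|m_r+t_jm_{r-1}+\dots+t_j^rm_0\big| .$$

By induction on $r$, all the moments $m_r$ tend to zero if and only if $E_n(\Psi)\to0$ for every polynomial $\Psi$.

By (15), the functions $y(t)=\int_0^tLx$, with $|x|\le1$ and $n$ arbitrary, form a relatively compact subset of $C[0,1]$. Hence, uniformly in $x$,

$$\sum_ib_i\varphi(t_i)(Ax)_i=\int_0^1\varphi y+o(1)=\int_0^1\Phi\,Lx+o(1).$$

By (1), $D_n(\varphi)=E_n(\Phi)+o(1)$. Theorem 4.1 now shows that a) implies c).

Assume c). Then $E_n\to0$ uniformly on compact subsets of $C[0,1]$. Fix $\varepsilon>0$. Let $\Psi_\tau$ be the continuous function that equals $1$ for $t\le\tau$, equals $0$ for $t\ge\tau+\varepsilon$, and is affine in between. By (15),

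$$E_n(1_{[0,\tau]})\le E_n(\Psi_\tau)+C\sqrt\varepsilon+\sum_{\tau<t_j\le\tau+\varepsilon}|b_j| .$$

Uniformly in $\tau$, the first term tends to zero and the last is at most $\varepsilon+o(1)$. Thus $r_n=\max_iE_n(1_{[0,t_i]})\to0$. Lemma 3.2 and Theorem 5.3 give b), and b) implies a). $\square$

The standard families of nodes satisfy these conditions, by classical facts on quadrature [9].

- For the Gauss, Radau and Lobatto points, the weights are positive and $\|Lx\|_{L^2}^2\le\sum_jb_jx_j^2$. Moreover $q_n$ is orthogonal to the polynomials of degree at most $l_n-3$.
- For the Chebyshev zeros and extrema, the weights are positive, and (15) follows from the Gauss and Lobatto formulas for the Chebyshev weight. With $2t-1=\cos\theta$, the polynomial $\Omega_n$ is a bounded multiple of $\cos l_n\theta$ or of $\sin\theta\,\sin(l_n-1)\theta$, so its moments tend to zero.

All five families therefore converge on every admissible problem.

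## 8. Examples

**Example 8.1 (Two consistent formulas that do not match).** Consider

$$\text{Minimize }\int_0^1\tfrac12x^2\,dt\quad\text{subject to}\quad\int_0^tx\ge2t-1,\quad0\le x\le2 .$$

The solution is $x=1$, and $V=1/2$. Use an even number $n$ of steps, with Simpson's weights $b_j$ in the cost and the trapezoidal rule in the constraint.

If $\tau_j$ are the trapezoidal weights on $[0,1]$, then $\sum_j\tau_j^2/b_j=9/8$. The constraint at $t=1$ and the Cauchy-Schwarz inequality give $V_n\ge4/9$. This value is attained by $x=(\frac43,\frac23,\frac43,\dots,\frac43)$. Thus $V_n=4/9$ for every even $n$.

**Example 8.2 (Simpson's rule throughout).** Let $n$ be even, and use Simpson's rule for the cost and for the rows with an even number of steps. A row with an odd number of steps needs one three-eighths panel (or one trapezoid, if it has a single step). The panel may be placed first or last. Both choices are classical fourth order formulas for Volterra equations [16].

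If it is placed last, then $r_n=O(h)$, and the rule converges on all admissible problems.

If it is placed first, then, apart from boundedly many entries in each row,

$$a_{ij}=h\big(1-\tfrac13(-1)^{i-j}\big)\quad(j\le i),\qquad b_i=h\big(1-\tfrac13(-1)^i\big).$$

For all but boundedly many $j$ this gives
$$\sum_ib_ia_{ij}=h(1-t_j)\big(1+\tfrac19(-1)^j\big)+O(h^2).$$
Hence $D_n(1)\to2/9$. By Theorem 4.1, the rule fails on a linear-quadratic problem with $Q=I$.

**Example 8.3 (An indefinite cost).** With $\varepsilon=1/100$, consider

$$\text{Minimize }\int_0^1\big[2(1-t)xz-z^2\big]dt\quad\text{subject to}\quad\Big|z(t)-\int_0^tx\Big|\le\varepsilon,\quad|x|\le1,\quad|z|\le2 .$$

The cost vanishes when $z=\int_0^tx$, and it follows that $V\ge-2\varepsilon-\varepsilon^2>-0.021$.

For a multistep rule with $\lambda=\lambda(-1)\in[-1,1]$, take $x_j=(-1)^j$ and $z=Ax$. By (14), the discrete cost tends to $(\lambda-\lambda^2)/3$. So $\limsup V_n\le-2/3$ for the leapfrog rule, and $\limsup V_n\le-4/27$ for the Milne-Simpson rule.

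**Example 8.4 (Order one is sharp).** Consider

$$\text{Minimize }\int_0^1\big[x(1-x)+z\big]dt\quad\text{subject to}\quad\Big|\int_0^tx-\frac t4\Big|\le z(t),\quad0\le x\le1,\quad0\le z\le2 .$$

Rapid switching between $0$ and $1$ shows that $V=0$. For the trapezoidal rule with $h\le1/2$, the constraints imply
$$z_{i-1}+z_i\ge h\,\big|\tfrac12(x_{i-1}+x_i)-\tfrac14\big| .$$
If $x_{i-1}$ and $x_i$ are both within $1/8$ of $\{0,1\}$, the right side is at least $h/8$. Otherwise one of them satisfies $x(1-x)\ge7/64\ge h/8$. Summing over the steps gives $V_n\ge h/16$.

**Example 8.5 (Perturbed Chebyshev points).** Put $2t-1=\cos\theta$. For $l\ge3$, collocate at the zeros of

$$q=\cos l\theta+\tfrac14\sin^2\theta,$$

which is a polynomial of degree $l$ in $t$. Let $\kappa=\arcsin\frac14$. By the intermediate value theorem, there is a zero $\theta_j$ within $\kappa/l$ of each Chebyshev angle $\theta_j^0=(2j-1)\pi/(2l)$.

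Let $u$ be a cosine polynomial of degree less than $l$, and let $\|\cdot\|$ be the norm of $L^2(0,\pi)$. Then $\frac\pi l\sum_ju(\theta_j^0)^2=\|u\|^2$, and

$$\frac\pi l\sum_j|u(\theta_j)-u(\theta_j^0)|^2\le\frac{\pi\kappa}{l^2}\Big\|\frac{du}{d\theta}\Big\|^2\le\pi\kappa\|u\|^2 .$$

Since $\pi\kappa<0.8$, the triangle inequality gives $\|u\|\le C\max_j|u(\theta_j)|$. So (15) holds.

A fixed proportion of the nodes lie in $[\frac14,\frac34]$, where $|\dot q|\le Cl$. Hence $\sum_j1/|\dot q(t_j)|$ is bounded away from zero. Since $\int_0^1q\,dt\to1/6$, the integral of $\Omega_n$ does not tend to zero. By Theorem 7.2, this rule fails on a linear-quadratic problem with $Q=I$, although it is consistent and exact on all polynomials of degree less than $l$.

## 9. Final Considerations

For continuous data, bounded variables and strictly feasible convex constraints, both questions at the end of [3] have affirmative answers as far as optimal values are concerned. The trapezoidal method extends to nonlinear convex problems, and it needs no definiteness of the cost. Neither property holds for all consistent rules. The first requires positivity and a consistent dual rule, and the second requires the product rule as well. High order of accuracy guarantees neither.

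We have not treated discontinuous data, unbounded variables or almost everywhere convergence of solutions, all of which are considered in [3]. Two further questions remain. 1) What is the exact criterion when the variables are unbounded and the cost is coercive? 2) Can the worst case error of an arbitrary rule be bounded above and below in terms of its defects in (R1)-(R4)?
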